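# An $O(\sqrt{\log w})$ Bicriteria Approximation of Optimal Policies for the Stochastic Discrete Time-Cost Tradeoff Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the DISCRETE TIME-COST TRADEOFF PROBLEM when durations are random and money can be spent in reaction to delays. Durations are independent and have explicitly given finite distributions, and a more expensive mode of an activity is stochastically faster. Precedence constraints are arbitrary. On projects of width $w$, choosing the modes in advance can lose a factor $\Omega(\log w/\log\log w)$ in expected duration, even with twice the budget. We give a randomized polynomial-time policy that passes this barrier. It never spends more than $(1+\varepsilon)B$, and its expected duration is within $O(\varepsilon^{-4}\sqrt{\log 2w})$ of that of every adaptive policy of expected cost at most $B$. If our own cost is measured in expectation, we obtain constant factors for both time and cost in two cases. One is that $B$ is a constant fraction of the cost of the fastest modes. The other, which takes quasi-polynomial time, is that the competing policy observes only the predecessors of an activity when choosing its mode.

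**key words:** time-cost tradeoff, stochastic scheduling, adaptive policy, approximation algorithm, bicriteria optimization

## 1 Introduction

A *stochastic project* consists of a set $J$ of $n$ activities and a partial order $(J,\prec)$. An activity can be started once all its predecessors are completed. The *width* $w$ is the largest number of pairwise incomparable activities. Activity $j$ has *modes* $1,\dots,q_j$ with costs $0=c_{j1}\le\dots\le c_{jq_j}$. Its mode is fixed when it starts, and it then runs without interruption for a random time.

We assume throughout that durations of different activities are independent, that all distributions have finite support and are listed in the input, and that the modes are *stochastically ordered*. Thus the duration of $j$ in mode $m$ can be written as $d_{jm}(U_j)$. Here the $U_j$ are independent and uniform on $(0,1)$, and the quantile functions satisfy
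$$d_{j1}(u)\ge\dots\ge d_{jq_j}(u)\ge 0 .$$
Our algorithms may draw samples from these distributions.

A *policy* chooses start times and modes on the basis of what it has observed so far (Möhring et al., 1984). It may wait deliberately and may use random bits. Its *duration* is the last completion time. Let $T_{opt}(B)$ be the infimum of the expected duration over all policies of expected cost at most $B$. We are interested in the

> STOCHASTIC BUDGET PROBLEM: Given $B\ge0$, find a policy whose cost is close to $B$ and whose expected duration is close to $T_{opt}(B)$.

An optimal policy is a decision tree that may have exponential size. We call a policy *polynomial-time* if its preprocessing and all its decisions take polynomial time.

For deterministic durations, Skutella (1998) showed that, for $0<\mu<1$, threshold rounding of a linear relaxation loses a factor $1/\mu$ in time and $1/(1-\mu)$ in cost. For exact deadlines see Svensson (2012) and Daboul et al. (2020). With random durations, even evaluating fixed modes exactly is #P-hard (Hagstrom, 1988). The stochastic tradeoff problem has been treated by stochastic programming, branch and bound, and robust optimization (Wollmer, 1985; Gutjahr et al., 2000; Cohen et al., 2007). We know of no published polynomial-time guarantee relative to an optimal policy for general precedence constraints.

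Two standard approaches do not suffice. The sampling algorithms of Swamy and Shmoys (2012) need a constant number of decision stages. One can also compare an optimal policy with a non-adaptive solution, as Dean et al. (2008) do for the knapsack problem, but here this can lose a factor $\Omega(\log w/\log\log w)$.

Our main result is a randomized polynomial-time policy that spends at most $(1+\varepsilon)B$ in every outcome and has expected duration $O(\varepsilon^{-4}\sqrt{\log 2w})\,T_{opt}(B)$. It rests on a structural fact. Every policy can be imitated by fixed modes and fixed release dates, with a constant loss in time, such that each activity is ready at its release date with probability at least $1/2$. The constant depends neither on the size of the project nor on the range of the durations.

If cost is bounded only in expectation, we also get constant factors for large budgets and, in quasi-polynomial time, relative to policies that observe only predecessors. We do not obtain a constant factor relative to all policies for all budgets, and we do not improve the known guarantees for deterministic projects.

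Several tools are borrowed. We use the threshold rounding of Skutella (1998), the truncation of large durations of Kleinberg et al. (2000), and sample averages as in Charikar et al. (2005). Lower bounds from the independence of an activity's duration and its start time go back to Möhring et al. (1999). Our release dates play the role of an online contention resolution scheme (Feldman et al., 2016).

Section 2 compares policies with modes chosen in advance, and Section 3 proves the existence of good release dates. Section 4 makes both results algorithmic. They are combined into the main theorem in Section 5. Section 6 treats policies that observe only predecessors.

## 2 Policies and Static Realizations

A *realization* $a$ assigns a mode $a_j$ to each activity. Its cost is $c(a):=\sum_j c_{ja_j}$. Its expected duration $t(a)$ is the expected length of a longest chain for the lengths $d_{ja_j}(U_j)$. Logarithms written $\log$ are binary.

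The usual balls-into-bins example shows that realizations can be poor. Take $w=3(2s)^s$ parallel chains of $2s$ activities each. An activity takes time $1$ with probability $1/(2s)$ and time $0$ otherwise. For cost $1$ it can be made to take time $0$.

The policy that pays for the rest of a chain after three delays has duration at most $3$. A chain has three delays with probability at most $1/6$, so the expected cost is at most $B:=n/6$. A realization of cost at most $2B$ leaves at least $s$ activities unpaid in each of at least $w/3$ chains. With probability at least $1-1/e$, one of these chains has length at least $s=\Omega(\log w/\log\log w)$.

For the rest of this section and the next, we fix a policy $\Pi$ with expected cost at most $B$ and finite expected duration $T$. It starts the activities one after another, possibly several at the same time. We use only the following property. The next activity, its start time and its mode are determined by the random bits and the values $U_i$ of the activities started earlier. In particular, whatever is determined when $j$ starts is independent of $U_j$.

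For $0<\alpha<1$, let $a^\alpha_j$ be the smallest $m$ such that $\Pi$ runs $j$ in a mode at most $m$ with probability at least $\alpha$. Then $\Pi$ uses a mode at least $a_j^\alpha$ with probability greater than $1-\alpha$. Hence
$$c(a^\alpha)\le B/(1-\alpha). \tag{2.1}$$
When $\alpha$ is fixed, we write $D_j:=d_{ja_j^\alpha}(U_j)$ and call $j$ *slow* if $\Pi$ runs it in a mode at most $a^\alpha_j$. This event has probability at least $\alpha$ and is independent of $U_j$. A slow activity takes time at least $D_j$.

Realizations become better if they are given much more money.

**Lemma 2.1.** *For $0<\delta\le1/2$, the realization $a^{1-\delta}$ has cost at most $B/\delta$ and satisfies*
$$t(a^{1-\delta})\le\Big(\frac{\log w}{\log(1/\delta)}+3\Big)T .$$

*Proof.* The cost bound is (2.1). Put $N:=\lceil\log w/\log(1/\delta)\rceil$ and run $\Pi$ successively $N$ times. The first time that $j$ is slow, we determine its duration from $U_j$. On all other occasions we use a new uniform variable. Each variable is selected before it is inspected, so these are independent runs of $\Pi$.

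The event that $j$ is never slow has probability at most $\delta^N\le1/w$ and is independent of $U_j$. Now consider any chain, with lengths $D_j$. Its activities that are first slow in a given run have total length at most the duration of that run. Therefore
$$t(a^{1-\delta})\le NT+\frac1w\sum_j E[D_j].$$
By Dilworth's theorem, $J$ is a union of $w$ chains. Counting the slow activities of one such chain in a single run gives $(1-\delta)\sum E[D_j]\le T$, where the sum is over the chain. The last term above is thus at most $2T$. □

## 3 Release Dates

In this section $\alpha$ is a small constant, so that $a^\alpha$ is almost within budget. We want a short timetable that each single activity is likely to meet.

*Release dates with horizon $R$* are numbers $r_j\in[0,R]$ with $r_i\le r_j$ whenever $i\prec j$. Given a realization with durations $D_j$, the *load* of $j$ is
$$\sum_{i\prec j}\Pr[D_i>r_j-r_i],$$
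and the *excess* is $\sum_jE[(D_j-R)^+]$.

We add a dummy activity $z$ of duration $0$ that succeeds all others and starts when the project ends. Let $S_j$ be the start time of $j$ under $\Pi$ and let $\bar S_j:=E[S_j]$, so $\bar S_z=T$. Set
$$C:=\frac{16}{\alpha},\qquad \beta:=\ln\frac4\alpha,\qquad \Lambda:=\frac{8(1+\beta)}{\alpha}.$$

The numbers $C\bar S_j$ are natural candidates for release dates. The difficulty is that delays of many different magnitudes may all contribute to the load of one activity. The next lemma bounds the total expected length of these delays along a chain.

**Lemma 3.1.** *Let $v_1\prec\dots\prec v_p=z$ be a chain. For $i\ne z$, let $v(i)$ be its first element with $i\prec v(i)$, and put $\theta_i:=C(\bar S_{v(i)}-\bar S_i)$. Then*
$$W:=\sum_{i\ne z}E\big[D_i\,\mathbf 1(D_i>\theta_i)\big]\le\Lambda T .$$

*Proof.* Call $i$ *long* if $D_i>\theta_i$, and let $p_i$ be the probability of this event. Call $i$ *pending* at time $t$ if $S_i\le t<S_{v(i)}$. Let $P(t)$ be the sum of $p_i$ over the activities pending at time $t$. Then
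$$E\int_0^\infty P(t)\,dt=\sum_i\frac{p_i\theta_i}{C}\le\frac WC. \tag{3.1}$$

Let $A_i$ be the set of activities $h$ that are started before $i$ and satisfy $v(i)\prec v(h)$. We call $i$ *regular* if

a) $i$ is slow,

b) every $h\prec v(i)$ that is started before $i$ is completed by time $S_i+\theta_i/2$, and

c) $A_i$ contains at most $\beta+2\sum_{h\in A_i}p_h$ long activities.

These conditions are determined by the random bits and the values $U_h$ of the activities started before $i$. Regularity of $i$ is therefore independent of $U_i$.

If b) fails, then $S_{v(i)}-S_i>\theta_i/2$. By Markov's inequality this has probability at most $2/C=\alpha/8$. If $\theta_i=0$, it has probability zero.

For c), go through the activities $h$ with $v(i)\prec v(h)$ in their order of starting, and multiply the factors $\exp(\mathbf 1(h\text{ long})-2p_h)$. Since $1+(e-1)p_h\le e^{2p_h}$, the product is a supermartingale. Stopping it just before $i$ starts shows that c) fails with probability at most $e^{-\beta}=\alpha/4$. Altogether, $i$ is regular with probability at least $\alpha/2$.

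To each activity $i$ that is regular and long we assign the interval
$$H_i:=[S_i+D_i/2,\ S_i+D_i).$$
By a), $i$ is running throughout $H_i$. By independence, the expected total length of these intervals is at least $\alpha W/4$.

We claim that a time $t$ lies in at most $1+\beta+2P(t)$ of the intervals. Among the activities whose interval contains $t$, let $i$ be the one started last. Any other such activity $h$ is still running at time $t>S_i+\theta_i/2$. By b) it does not precede $v(i)$, so it is a long member of $A_i$. Moreover, every $h\in A_i$ is pending at time $t$, because
$$S_h\le S_i\le t<S_{v(i)}\le S_{v(h)}.$$
The claim now follows from c).

We integrate the claim over $[0,S_z)$, take expectations, and use (3.1). This gives
$$\frac{\alpha W}{4}\le(1+\beta)T+\frac{2W}{C}=(1+\beta)T+\frac{\alpha W}{8},$$
and hence $W\le\Lambda T$. □

We now correct the dates $C\bar S_j$ greedily. Lemma 3.1 bounds the total correction.

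**Theorem 3.2.** *For $0<\eta\le1$, the realization $a^\alpha$ has release dates with horizon $R=(C+\Lambda/\eta)T$ such that every load is at most $\eta$ and the excess is at most $R$.*

*Proof.* We define corrections $\rho_j$ in topological order. Let $\rho_j$ be the smallest $t\ge0$ with $t\ge\rho_i$ for all $i\prec j$ and
$$f_j(t):=\sum_{i\prec j}\Pr\big[D_i>C(\bar S_j-\bar S_i)\text{ and }\rho_i+D_i>t\big]\le\eta .$$
It exists because $f_j$ is non-increasing, right-continuous and eventually zero. Put $r_j:=C\bar S_j+\rho_j$.

For $i\prec j$, both $\bar S_j-\bar S_i$ and $\rho_j-\rho_i$ are non-negative. Thus $D_i>r_j-r_i$ implies both inequalities in the definition of $f_j(\rho_j)$, and the load of $j$ is at most $\eta$.

To bound the horizon, start at $z$ and move repeatedly to a predecessor with largest $\rho$-value. This gives a chain $v_1\prec\dots\prec v_p=z$ in which $v_1$ has no predecessor, so $\rho_{v_1}=0$. Define $\theta_i$ and $W$ for this chain as in Lemma 3.1.

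Let $\rho_{v_{k-1}}\le t<\rho_{v_k}$. Every $i\prec v_k$ satisfies $\rho_i\le t$ and $\theta_i\le C(\bar S_{v_k}-\bar S_i)$. By the minimality of $\rho_{v_k}$,
$$\eta<f_{v_k}(t)\le\sum_{i\ne z}\Pr\big[D_i>\theta_i\text{ and }\rho_i\le t<\rho_i+D_i\big].$$
Integration over $0\le t<\rho_z$ yields $\eta\rho_z\le W\le\Lambda T$. Hence $r_j\le r_z\le R$ for all $j$.

Finally, apply Lemma 3.1 to the chain consisting of $z$ alone. There $\theta_i\le CT\le R$, so the excess is at most $\Lambda T\le R$. □

## 4 Computing a Cheap and a Safe Realization

The realizations of Sections 2 and 3 depend on the unknown policy $\Pi$. We find substitutes by linear programming. In both programs $x_{jm}$ is the fraction of $j$ assigned to the modes $1,\dots,m$, so that
$$0=x_{j0}\le x_{j1}\le\dots\le x_{jq_j}=1,\qquad c(x):=\sum_{j,m}c_{jm}(x_{jm}-x_{j,m-1}).$$
*Rounding at $\mu$* selects for each $j$ the smallest $m$ with $x_{jm}\ge\mu$. As in (2.1), the result costs at most $c(x)/(1-\mu)$.

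**Lemma 4.1.** *Given $B\ge0$ and $0<\varepsilon\le1$, one can compute in polynomial time a realization $a$ with $c(a)\le(1+\varepsilon/2)B$ and release dates with horizon*
$$R=O\big(\varepsilon^{-3}\log(2/\varepsilon)\big)\,T_{opt}(B)$$
*such that every load is at most $1/2$ and the excess is at most $R$.*

*Proof.* Let $\alpha:=\varepsilon/8$ and $\eta:=\alpha/4$. The variables are $x$, release dates $r'$ with horizon $R'$, and non-negative functions $h_{ij}$ and $e_j$ on $(0,1)$. We minimize $R'$ subject to $c(x)\le B/(1-\alpha)$ and
$$\begin{aligned}
d_{im}(u)\,h_{ij}(u)&\ge d_{im}(u)\,x_{im}-(r'_j-r'_i)&&\text{for all } i\prec j,\ m,\ u,\\
\textstyle\sum_{i\prec j}E[h_{ij}(U_i)]&\le\eta&&\text{for all } j,\\
e_j(u)&\ge d_{jm}(u)\,x_{jm}-R'&&\text{for all } j,\ m,\ u,\\
\textstyle\sum_jE[e_j(U_j)]&\le R'.
\end{aligned}$$
We take the functions to be constant between the breakpoints of the relevant quantile functions. The program is then linear and of polynomial size.

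For every policy $\Pi$ as in Section 2, Theorem 3.2 provides a feasible solution. Use its release dates and horizon, and set
$$x_{jm}:=\mathbf 1(m\ge a_j^\alpha),\qquad h_{ij}(u):=\mathbf 1\big(d_{ia_i^\alpha}(u)>r_j'-r_i'\big),\qquad e_j(u):=\big(d_{ja^\alpha_j}(u)-R'\big)^+.$$
The optimum is therefore at most $(C+\Lambda/\eta)T_{opt}(B)$.

Obtain $a$ by rounding an optimal solution at $\alpha$, and set $r:=2r'/\alpha$ and $R:=2R'/\alpha$. The horizon is as claimed, and $c(a)\le B/(1-\alpha)^2\le(1+\varepsilon/2)B$.

If $d_{ia_i}(u)>r_j-r_i$, the first constraint gives $h_{ij}(u)\ge\alpha/2$. So every load is at most $2\eta/\alpha=1/2$. The third constraint gives $(d_{ja_j}(u)-R)^+\le e_j(u)/\alpha$, so the excess is at most $R'/\alpha\le R$. □

From now on $a$, $r$ and $R$ are those of Lemma 4.1. The *truncation* of a duration is its minimum with $R$. We write $\bar d_{jm}:=\min\{d_{jm},R\}$, and $\bar t(b)$ for the expected length of a longest chain under the truncated durations of a realization $b$.

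Suppose that a policy always uses modes at least $a_j$. Since the mode of $j$ is independent of $U_j$, the bound on the excess shows that
$$\text{truncation removes an expected total length of at most }R. \tag{4.1}$$

**Lemma 4.2.** *Given $0<\delta\le1/2$, a randomized polynomial-time algorithm computes a realization $b\ge a$ that always satisfies $c(b)-c(a)\le2B/\delta$, and for which*
$$E[\bar t(b)]\le2\Big(\frac{\log w}{\log(1/\delta)}+3\Big)T_{opt}(B)+R .$$

*Proof.* Let $Q:=\prod_jq_j$ and draw $N:=\lceil n^2\ln Q\rceil+1$ independent samples $u$ of $(U_j)_{j\in J}$. In sample $u$, give $j$ the length $\sum_m(x_{jm}-x_{j,m-1})\bar d_{jm}(u_j)$. Minimize the sample average of the length of a longest chain, subject to $c(x)\le B/\delta$. With start time variables for each sample, this is a linear program. By Lemma 2.1, its expected optimum is at most $(\log w/\log(1/\delta)+3)T_{opt}(B)$.

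Rounding at $1/2$ gives a realization $b'$ of cost at most $2B/\delta$ and at most doubles each length. All chain lengths lie in $[0,nR]$. By Hoeffding's lemma, the largest amount by which $\bar t$ exceeds its sample average, over all $Q$ realizations, has expectation at most $nR\sqrt{\ln Q/(2N)}\le R$. Thus $b'$ satisfies the time bound, and $b_j:=\max\{a_j,b_j'\}$ has all the required properties. □

## 5 An $O(\sqrt{\log w})$-Approximation

The realization $a$ is affordable but may be slow, while $b$ is fast but too expensive by a factor of about $1/\delta$. We will use $a$ by default and switch each activity to $b$ with probability much smaller than $\delta$.

A first attempt is to switch $j$ whenever some predecessor $i$ took longer than $r_j-r_i$. The remaining activities then form only short chains, but a switch may have probability $1/2$. We therefore keep several *trials* of the timetable and switch only if $j$ is late in each of the first $K$. The observed duration of an activity enters just one trial, and the other trials receive simulated durations. This keeps the trials independent.

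Let $L:=\lceil\log2w\rceil$. Each completed activity $i$ has trial values $X_i^1,\dots,X_i^{K+L}$. We say that $j$ is *on time in trial $k$* if $X_i^k\le r_j-r_i$ for all $i\prec j$. The policy, called RESERVE, is given in Figure 1. The last $L$ trials cover the rare case in which its money runs out.

> **Input:** stochastic project, budget $B\ge0$, accuracy $0<\varepsilon\le1$.
>
> 1) Set $\delta:=2^{-\lceil\sqrt L\rceil}$ and $K:=\lceil\log(4L/(\varepsilon\delta))\rceil$. Compute $a,r,R$ by Lemma 4.1 and $b$ by Lemma 4.2. Set aside a reserve of $\varepsilon B/2$.
>
> 2) As soon as all predecessors of $j$ are completed, let $\kappa_j$ be the first trial in which $j$ is on time. If there is none, let $\kappa_j:=K+L+1$.
>
> 3) If $\kappa_j>K$ and the reserve still contains $c_{jb_j}-c_{ja_j}$, then *switch* $j$: withdraw this amount and start $j$ in mode $b_j$. Otherwise start $j$ in mode $a_j$.
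>
> 4) When $j$ is completed, draw its trial values independently from the distribution of mode $a_j$. If $j$ was not switched and $\kappa_j\le K+L$, replace $X_j^{\kappa_j}$ by the observed duration.

Figure 1: Policy RESERVE.

**Theorem 5.1.** *Consider a project of width $w$ with independent, explicitly given durations and stochastically ordered modes. For $B\ge0$ and $0<\varepsilon\le1$, the randomized polynomial-time policy* RESERVE *spends at most $(1+\varepsilon)B$ in every outcome. Its expected duration is*
$$O\big(\varepsilon^{-4}\sqrt{\log2w}\,\big)\,T_{opt}(B).$$

*Proof.* The cost is at most $c(a)+\varepsilon B/2\le(1+\varepsilon)B$. The running time is polynomial by Lemmas 4.1 and 4.2.

To analyze the duration we condition on $b$ and generate the process in an equivalent way. Draw in advance independent variables $X_j^1,\dots,X_j^{K+L+1}$ with the distribution of mode $a_j$, and $Y_j$ with that of mode $b_j$. Let the actual duration of $j$ be $Y_j$ if $j$ is switched and $X_j^{\kappa_j}$ otherwise. This choice is made before any variable of $j$ is inspected. Hence the process has the same distribution as the one in Figure 1.

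Whether $j$ is on time in trial $k$ depends only on the values $X_i^k$ with $i\prec j$. Since the load of $j$ is at most $1/2$, independence of the trials gives
$$\Pr[\kappa_j>k]\le2^{-k}\qquad\text{for }k\le K+L. \tag{5.1}$$
If $i\prec j$ and $j$ is on time in trial $k$, then $X_i^k\le r_j-r_i$. These inequalities telescope along a chain, and the last activity contributes at most $R$ after truncation. So every chain $I$ of activities that are on time in trial $k$ satisfies
$$\sum_{i\in I}\min\{X_i^k,R\}\le2R. \tag{5.2}$$

The policy never waits, so its duration is the length of a longest chain. By (4.1), we may truncate all durations at an expected loss of $R$. Let $G_k$ be the set of unswitched activities with $\kappa_j=k$. We bound the contributions of four groups to the length of any chain.

i) The switched activities contribute at most the length of a longest chain for the values $\min\{Y_j,R\}$. Its expectation is $\bar t(b)$.

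ii) The sets $G_1,\dots,G_K$ contribute at most $2KR$ by (5.2).

iii) The sets $G_{K+1},\dots,G_{K+L}$ contribute at most $2LR$. They are empty unless the total demand
$$Z:=\sum_{j:\,\kappa_j>K}(c_{jb_j}-c_{ja_j})$$
exceeds $\varepsilon B/2$. By (5.1) and Lemma 4.2,
$$E[Z]\le2^{-K}\cdot\frac{2B}{\delta}\le\frac{\varepsilon B}{2L}.$$
So $Z$ exceeds $\varepsilon B/2$ with probability at most $1/L$, and the expected contribution is at most $2R$.

iv) It remains to consider $G_{K+L+1}$. Activity $j$ is on time in trial $1$ with probability at least $1/2$, independently of $X_j^1$. By (5.2), the numbers $E[\min\{X_j^1,R\}]$ thus sum to at most $4R$ over any chain, and to at most $4wR$ over $J$. Since $\kappa_j$ is independent of the variables of $j$, (5.1) bounds the expected total truncated length of $G_{K+L+1}$ by $2^{-L}\cdot4wR\le2R$.

Adding up and averaging over $b$, the expected duration is at most
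$$(2K+5)R+E[\bar t(b)]\le(2K+6)R+2(\sqrt L+3)\,T_{opt}(B).$$
As $K=O(\sqrt L+\log(2/\varepsilon))$, the theorem follows from the bound on $R$ in Lemma 4.1. □

The dependence on $w$ disappears if the budget is large and has to be respected only on average. Let $c_{\max}:=\sum_jc_{jq_j}$ be the cost of the fastest modes.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let $0<B\le c_{\max}$. There is a randomized polynomial-time policy with expected cost at most $(1+\varepsilon)B$ and expected duration $O(\varepsilon^{-4}\log(2c_{\max}/B))\,T_{opt}(B)$.*

*Proof.* Use RESERVE with $b_j:=q_j$, with $K:=\lceil\log(2c_{\max}/(\varepsilon B))\rceil$, and with an unlimited reserve. By (5.1), the expected cost is at most $c(a)+2^{-K}c_{\max}\le(1+\varepsilon)B$.

The groups iii) and iv) are empty. No policy is faster than the fastest modes, so $\bar t(b)\le T_{opt}(B)$. The expected duration is therefore at most $(2K+1)R+T_{opt}(B)$. □

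## 6 Constant Factors for Local Policies

We call a policy *local* if the mode of each activity depends only on the random bits and on the durations of its predecessors. The policies in Corollary 5.2 and in the example of Section 2 are local. Relative to this class we obtain constant factors for every budget, though not in polynomial time.

The idea is to solve each scenario with full foresight and to charge prices that make foresight unprofitable (Rockafellar and Wets, 1991; Brown et al., 2010). We update the prices multiplicatively and evaluate them by nested simulation, a device that Chen and Goldberg (2018) use for optimal stopping. Threshold rounding tolerates constant errors, so $O(\log n)$ updates suffice.

**Theorem 6.1.** *Consider a project as in Theorem 5.1 and given numbers $B,T>0$, with total input size $N$. Suppose that some local policy has expected cost at most $B$ and expected duration at most $T$. A randomized algorithm constructs a local policy that, with probability at least $1-2^{-n}$ over the construction, has expected cost $O(B)$ and expected duration $O(T)$. The construction and all decisions take time $N^{O(\log2n)}$.*

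*Proof.* Compute $a$ and $R=O(T)$ by Lemma 4.1 with $\varepsilon=1$. A *scenario* $u$ records for each $j$ between which breakpoints of its quantile functions $U_j$ lies.

Let $y_{jm}$ denote the fraction of $j$ in modes at least $m$, so that $1=y_{j1}\ge\dots\ge y_{j,q_j+1}=0$. Let $M(u,y)$ be the length of a longest chain for the lengths $\sum_m(y_{jm}-y_{j,m+1})\bar d_{jm}(u_j)$. This function is convex in $y$. In what follows, $(j,m)$ ranges over the pairs with $2\le m\le q_j$, and $\Delta_{jm}:=c_{jm}-c_{j,m-1}$. We write $E_j$ for conditional expectation given the coordinates $i\prec j$ of the scenario.

Put $g:=\lceil\log4n^2\rceil$. We define weights $\omega^k_{jm}(u)$ for $k=0,\dots,4g$, starting with $\omega^0_{jm}:=1$. Given $\omega^k$, let $Z^k_{jm}:=E_j[\omega^k_{jm}]$. To estimate it, we draw one new list of random scenarios for round $k$. The estimate $\hat Z^k_{jm}(u)$ is the average of $\omega^k_{jm}$ over this list, after the coordinates $i\prec j$ have been replaced by those of $u$.

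Next, let $y^{k+1}(u)$ minimize
$$\frac BT\,M(u,y)+\sum_{j,m}\Delta_{jm}\frac{\omega^k_{jm}(u)}{\hat Z^k_{jm}(u)}\,y_{jm}. \tag{6.1}$$
This is a linear program, and we select a basic optimal solution by a fixed rule. We then set $\omega^{k+1}_{jm}:=\omega^k_{jm}(1+y^{k+1}_{jm})$.

All weights lie in $[1,2^{4g}]$, and $2^{4g}$ is polynomial in $n$. There are at most exponentially many scenarios. By Hoeffding's inequality and a union bound, lists of polynomial length ensure with probability at least $1-2^{-n}$ that $Z/2\le\hat Z\le2Z$ for all rounds, pairs and scenarios. We assume this from now on. Evaluating $\omega^{k+1}$ at one scenario requires $\omega^k$ at polynomially many scenarios, which gives the running time.

Let $y^*_{jm}(u)$ be the probability that the assumed local policy uses a mode at least $m$ for $j$ in scenario $u$. It depends only on the coordinates $i\prec j$. By convexity, $E[M(U,y^*)]\le T$. Since $E_j[\omega^k_{jm}/\hat Z^k_{jm}]\le2$, the expected value of (6.1) at $y^*$ is at most $3B$. The same bound holds for the minimizer, so
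$$E[M(U,y^{k+1})]\le3T,\qquad\sum_{j,m}\Delta_{jm}\,E\Big[\frac{\omega^k_{jm}\,y^{k+1}_{jm}}{Z^k_{jm}}\Big]\le6B .$$
The update rule gives $\ln Z^{k+1}_{jm}-\ln Z^k_{jm}\le E_j[\omega^k_{jm}y^{k+1}_{jm}]/Z^k_{jm}$. Summing over the rounds, we get
$$\sum_{j,m}\Delta_{jm}\,E[\ln Z^{4g}_{jm}]\le24gB. \tag{6.2}$$

Our policy lets $m_j$ be the largest $m$ with $\hat Z^{4g}_{jm}(U)\ge2^g$, or $1$ if there is none. It starts $j$ as early as possible in mode $\max\{a_j,m_j\}$. This needs only the coordinates $i\prec j$. The policy obtains coordinate $i$ when $i$ is completed, by sampling it conditionally on the observed duration, which preserves the joint distribution.

The estimates are non-increasing in $m$. Thus $m_j\ge m$ implies $\ln Z^{4g}_{jm}\ge(g-1)\ln2\ge g/3$. By (6.2) and Markov's inequality, the expected cost is at most $c(a)+72B$.

For the duration, let $\bar y$ be the average of $y^1,\dots,y^{4g}$. Since $1+y\ge2^y$ on $[0,1]$, we have $\omega^{4g}_{jm}\ge2^{4g\bar y_{jm}}$. If $m_j<q_j$, then $Z^{4g}_{j,m_j+1}\le2^{g+1}$. Conditionally on the coordinates $i\prec j$, the event $\bar y_{j,m_j+1}>1/2$ therefore has probability at most $2^{1-g}\le1/n^2$. For $m_j=q_j$ this event cannot occur.

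So with probability at least $1-1/n$, every truncated duration is at most twice the corresponding length under $\bar y$. In the remaining case every chain has truncated length at most $nR$. Together with (4.1), the expected duration is at most
$$2E[M(U,\bar y)]+2R\le6T+2R=O(T).\qquad □$$

We do not know whether every policy can be replaced by a local one at a constant loss in time and cost. If so, Theorem 6.1 would hold relative to all policies.
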